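\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{EXAMPLE}{Example}[section]
\newtheorem{DEFINITION}{Definition}[section]
\newenvironment{example}{\begin{EXAMPLE}\rm}{\end{EXAMPLE}}
\newenvironment{definition}{\begin{DEFINITION}\rm}{\end{DEFINITION}}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\E}{$\mathcal E$}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Eqn}{\mathit{Eqn}}
\newcommand{\Var}{\mathit{Var}}

\title{Existentially Quantified Systems of Equations and Finite Substitutions
Modulo an Equational Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
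Komara proved that existentially quantified systems of equations form a
complete lattice, isomorphic to the lattice of finite substitutions. We
determine the equational theories modulo which this theorem holds in every
extension of the language by free constants, formulas being interpreted in the
free algebra. They are exactly the theories with three properties: unification
with constants is unitary, the free algebras are abelian, and every nonempty
set of tuples of terms of a fixed length has a least generalization. The empty
theory gives Komara's theorem. For a locally finite theory the theorem holds,
with or without added constants, iff elementary unification is unitary and the
free algebras are abelian. For the theory of a finite algebra in a finite
language we show that this condition is decidable.
\end{abstract}

\section{Introduction}

This paper studies finite substitutions and existentially quantified systems of
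equations, called \E-formulas, modulo an equational theory $T$. For the empty
theory, Komara \cite[Theorems 5.3 and 5.13]{K} proved that both form complete
lattices up to equivalence, and that the natural map between them is an
isomorphism. We call this statement the \emph{isomorphism theorem}. Our goal is
to find the theories for which it is true. We prove the following.

\begin{itemize}
\item For an arbitrary theory $T$, the isomorphism theorem holds over all
extensions of the language by free constants iff $T$ is unitary with constants,
has abelian free algebras, and has least generalizations
(Theorem~\ref{main}).
\item If every term is $T$-equal to only finitely many terms, it holds iff $T$
is unitary (Corollary~\ref{finite}). This contains Komara's theorem.
\item If $T$ is locally finite, it holds iff $T$ is unitary and has abelian
free algebras (Theorem~\ref{lf}). Given a finite algebra in a finite language,
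one can decide whether it holds for the theory of that algebra
(Theorem~\ref{decide}).
\end{itemize}

In the last two cases it makes no difference whether constants are added. In
general the constants in the unification hypothesis cannot be omitted
(Example~\ref{ex:monoid}), and we do not give an exact criterion for an
arbitrary theory over its own language alone.

Komara's report builds on Lassez, Maher and Marriott \cite{LMM}. Related orders
on substitutions were studied by Eder \cite{Eder}, Palamidessi \cite{Pal}, and
Amato and Scozzari \cite{AS}, all for syntactic equality. Modulo a theory,
binary meets of substitutions are the subject of unification theory
\cite{BS,Ghi}, and finite joins of terms are the subject of equational
generalization \cite{FU}. Baader and Fern\'andez Gil \cite{BF} prove chain
conditions for the unrestricted instantiation preorder in several classes of
regular theories. We know of no earlier characterization of completeness. The
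new ingredient is the term condition which defines abelian algebras \cite{HM}.
Completeness forces this condition. Conversely, together with unitary
unification with constants, it prevents a generalization of a consistent
formula from depending on new variables.

Section~\ref{sc:def} fixes the notation. In Section~\ref{sc:solve} we solve
formulas with parameters and show that two fibres of a definable relation are
equal or disjoint, provided $T$ is abelian and unitary with constants.
Section~\ref{sc:eqn} deals with completeness of the order on \E-formulas.
Section~\ref{sc:sub} contains the characterizations, examples and the decision
procedure.

\section{Notation and definitions}\label{sc:def}

For background on unification see \cite{BS}.

\paragraph{Syntax}
Let $L$ be any set of function symbols and $\Var$ a denumerable set of
variables. Let $T$ be a set of identities over $L$ which does not imply $x=y$.
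We write $L(C)$ for the extension of $L$ by a set $C$ of new constants, and
$L_c$ for such an extension with $C$ denumerable. An \emph{\E-formula} is built
from equations, $\mathit{True}$ and $\mathit{False}$ by $\wedge$ and $\exists$.
Single letters usually denote finite tuples. The entries of a tuple of
variables, or of new constants, are distinct.

\paragraph{Semantics}
Let $F$ be the algebra of $L$-terms modulo $T$, and $F(C)$ the algebra of
$L(C)$-terms modulo $T$. As an $L$-algebra, $F(C)$ is free on $\Var\cup C$. For
$k\ge1$, the subalgebra $F_k$ generated by the first $k$ variables
$z_1,\ldots,z_k$ is a retract of $F$. The theory $T$ is \emph{locally finite}
if all $F_k$ are finite.

We interpret \E-formulas over $L(C)$ in $F(C)$. A formula is \emph{consistent}
if some valuation solves it. We write $E\preceq E'$, and call $E'$ a
\emph{generalization} of $E$, if every valuation solving $E$ solves $E'$. The
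resulting ordered set of equivalence classes is $\Eqn(C)$. For $T=\emptyset$
this is the order used in \cite{K}, by Theorem~5.1 of that paper, because the
term algebra is a non-trivial model of the free equality axioms.

Homomorphisms of $L$-algebras preserve the truth of \E-formulas over $L$. We
refer to this fact by the words \emph{by substitution}. For a tuple $a$ in
$F(C)$, obtain $a^\circ$ by replacing its new constants with distinct fresh
variables. There are homomorphisms taking $a$ to $a^\circ$ and $a^\circ$ to
$a$. Hence, for every \E-formula $E$ over $L$,
\begin{equation}\label{transfer}
 F(C)\models E(a)\quad\mbox{iff}\quad F\models E(a^\circ).
\end{equation}

\paragraph{Relations}
A relation on $F$ is \emph{definable} if an \E-formula over $L$ defines it. The
\emph{fibre} of $R(x,y)$ over $a$ is $R_a=\{b\mid R(a,b)\}$. Variables are
elements of $F$, so we may take the fibre over a tuple of variables.

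A tuple $f(u)$ of terms defines a \emph{term map} on $F$. Its range $f(F)$ is
the set of \emph{instances} of $f$. Such a range is called a \emph{principal}
relation, and $f$ is \emph{generic} for it. Principal relations are definable.
A \emph{polynomial map} is a term map with some arguments fixed in $F$. The
range of $e\mapsto f(a,e)$ is written $f(a,F)$.

\begin{definition}\label{conditions}
\begin{enumerate}
\item[(a)] $T$ is \emph{unitary over $L(C)$} if every solvable finite system of
equations over $L(C)$ has a most general unifier modulo $T$, unifiers being
compared on the variables of the system. It is \emph{unitary} if this holds for
$C=\emptyset$, and \emph{unitary with constants} if it holds for all $C$.
\item[(b)] $T$ is \emph{abelian} if all terms $t(x,y)$ and all tuples in $F$
satisfy the \emph{term condition}
\[ t(a,b)=t(a',b)\quad\Longrightarrow\quad t(a,b')=t(a',b'). \]
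\item[(c)] $T$ \emph{has least generalizations} if, for every $n$, each
nonempty subset of $F^n$ is contained in a least principal relation.
\item[(d)] $T$ has the \emph{parallelogram property} if any two fibres of a
definable relation $R(x,y)$ are equal or disjoint.
\end{enumerate}
\end{definition}

Definable relations are projections of solution sets of systems, unless they
are empty. So $T$ is unitary iff every nonempty definable relation is
principal. Condition (b) concerns only the free algebra, not all models of $T$.
It extends at once to polynomial maps. Condition (d) is known in model theory
as normality of primitive positive formulas; compare \cite{Palyutin}.

\paragraph{Finite substitutions}
We follow \cite{K}. A substitution assigns terms to finitely many variables. A
\emph{regular extension} sends further variables to distinct variables not
occurring in those terms. Put $\sigma\preceq\theta$ if
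$\sigma'=\theta'\tau$ modulo $T$ for some $\tau$ and some regular extensions
$\sigma',\theta'$ with a common domain. Let $\Sub(C)$ be the ordered set of
equivalence classes of substitutions over $L(C)$, with a least element $\bot$
added. Define $\Psi:\Sub(C)\to\Eqn(C)$ by
\[ \Psi(\bot)=\mathit{False},\qquad
   \Psi(\{x\leftarrow s(u)\})=(\exists u)(x=s(u)), \]
where $u$ is first renamed apart from $x$. The \emph{isomorphism theorem holds
for $T$ over $L(C)$} if $\Psi$ is an isomorphism of complete lattices. The
next two lemmas are essentially folklore.

\begin{lemma}\label{embedding}
$\Psi$ is an order embedding, and the following are equivalent:
\begin{enumerate}
\item $T$ is unitary over $L(C)$.
\item $\Psi$ is onto.
\item Any two elements of $\Sub(C)$ have a meet.
\end{enumerate}
\end{lemma}

\begin{proof}
Regular extensions do not change the solutions of $\Psi(\sigma)$, so consider
$\sigma$ and $\theta$ with the same domain. If $\sigma=\theta\tau$, then
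$\Psi(\sigma)\preceq\Psi(\theta)$. Conversely, a valuation extending $\sigma$
solves $\Psi(\sigma)$. If it also solves $\Psi(\theta)$, the witnesses provide
$\tau$.

Condition 2 restates 1, and it implies 3 because $\Eqn(C)$ has conjunctions.
Assume 3. If $h$ solves $\Psi(\sigma)$ and $\Psi(\theta)$, its restriction
$\rho$ to the union of the two domains is a substitution below $\sigma$ and
$\theta$, and $h$ solves $\Psi(\rho)$. Hence $\Psi$ takes meets to
conjunctions. Its image is also closed under $\exists$, which deletes a
binding, and contains $\mathit{True}$ and $\mathit{False}$. It contains
$v=s(x)$ for a fresh variable $v$, as the image of
$\{x\leftarrow x,\,v\leftarrow s(x)\}$. Since $s=t$ is equivalent to
$(\exists v)(v=s\wedge v=t)$, the map $\Psi$ is onto.
\end{proof}

Thus the isomorphism theorem holds over $L(C)$ iff $\Sub(C)$ is a complete
lattice.

\begin{lemma}\label{constants}
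The following are equivalent:
\begin{enumerate}
\item $T$ is unitary over $L_c$.
\item Whenever $R(w,y)$ is definable and its fibre over the tuple $w$ of
variables is nonempty, $R_w=g(w,F)$ for some term map $g(w,v)$.
\item $T$ is unitary with constants.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume 1 and let $C$ be denumerable. Choose an isomorphism of $L$-algebras
$F\to F(C)$ taking $w$ to a tuple $c$ of new constants. The solution set of
$R(c,y)$ is the range of some map $e\mapsto g(c,d,e)$, where $d$ lists further
new constants. By substitution, replacing $d$ with arbitrary elements still
gives solutions. So the solution set is also the range of
$(e',e)\mapsto g(c,e',e)$. This gives 2.

Assume 2 and let $R(c,y)$ be solvable in $F(C)$, with $C$ arbitrary. By
(\ref{transfer}), $R_w$ is nonempty; choose $g$ as in 2. By substitution, every
$g(c,e)$ is a solution. If $b$ is a solution, we may write
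$(c,b)^\circ=(w,b')$ after renaming $w$. Then $b'\in g(w,F)$, and mapping $w$
back to $c$ shows that $b$ has the form $g(c,e)$. This gives 3, which
trivially implies 1.
\end{proof}

\section{Solving formulas with parameters}\label{sc:solve}

Throughout this section $T$ is abelian and unitary with constants. We show that
a general solution found for generic parameters remains general for all values
of the parameters, and we deduce the parallelogram property. Both facts come
from the following lemma.

\begin{lemma}\label{ranges}
Let $A(w,v)$ and $B(w,z)$ be term maps such that $A(w,F)\subseteq B(w,F)$ for
the tuple $w$ of variables. If $B(p,F)\subseteq A(p,F)$ for some tuple $p$,
then $A(q,F)=B(q,F)$ for every tuple $q$.
\end{lemma}

\begin{proof}
Apply the two inclusions to tuples of fresh variables. By substitution we
obtain polynomial maps $\mu$ and $\lambda$ such that, for all $q$ and $e$,
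\[ A(q,e)=B(q,\mu(q,e)),\qquad B(p,e)=A(p,\lambda(e)). \]
In particular $A(q,F)\subseteq B(q,F)$.

Write $e\sim e'$ if $B(q,e)=B(q,e')$. By the term condition this equivalence
does not depend on $q$. Composing polynomial maps with $B(p,\cdot)$ shows that
the term condition remains true with $\sim$ in place of equality. Put
$f(q,e)=\mu(q,\lambda(e))$. Then
\begin{equation}\label{f}
 f(p,e)\sim e,\qquad B(q,f(q,e))\in A(q,F).
\end{equation}
The map $f(p,\cdot)$ preserves $\sim$. By the term condition, so does every map
$f(q,\cdot)$.

Let $s$ list the variables occurring in $p$ and in the fixed arguments of $f$.
Take fresh tuples $c,d$ of variables. The set
\[ N=\{(q,e)\mid f(q,e)\sim f(c,d)\} \]
is the fibre of a definable relation over $(s,c,d)$. It contains $(c,d)$ and
$(p,f(c,d))$. By Lemma~\ref{constants}, $N$ is the range of a map
$e\mapsto(\alpha(c,d,e),\beta(c,d,e))$, where $\alpha,\beta$ are term maps
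whose argument $s$ we suppress. Let this map take $e_0$ to $(c,d)$ and $e_1$ to
$(p,f(c,d))$. Define
\[ D(c',d';e,e')=f(\alpha(c',d',e),\beta(c',d',e')). \]
By substitution, $D(c',d';e,e)\sim f(c',d')$ for all $c',d',e$. Moreover
$D(c,d;e_1,e_0)=f(p,d)\sim d$ and $D(c,d;e_0,e_0)=f(c,d)$. Therefore
\[ f(c,D(c,d;e_1,e_0))\sim f(c,d)\sim f(p,D(c,d;e_0,e_0)). \]
The two outer expressions are values of one polynomial map, and they agree in
the first two arguments of $D$. By the term condition we may replace these two
arguments with $(p,y)$, where $y$ is a fresh tuple of variables. This gives
\[ f(c,D(p,y;e_1,e_0))\sim f(p,D(p,y;e_0,e_0))\sim D(p,y;e_0,e_0)
   \sim f(p,y)\sim y. \]
By (\ref{f}), $B(c,y)\in A(c,F)$. As $c$ and $y$ consist of distinct variables,
substitution yields $B(q,F)\subseteq A(q,F)$ for all $q$.
\end{proof}

\begin{lemma}\label{uniform}
Let $R(w,y)$ be definable, and let $R_w=g(w,F)$ for a term map $g(w,v)$. Then
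$R_q=g(q,F)$ for every $q$.
\end{lemma}

\begin{proof}
By substitution, $g(q,F)\subseteq R_q$. Let $(\pi(u),\rho(u))$ be generic for
$R$. Since $R_w\ne\emptyset$, we have $\pi(p)=w$ for some $p$.
Lemma~\ref{constants}, applied to $R(\pi(u),y)$, gives a term map $B$ with
$R_{\pi(u)}=B(u,F)$. Put $A(u,v)=g(\pi(u),v)$. By substitution,
\[ A(u,F)\subseteq B(u,F),\qquad B(p,F)\subseteq R_w=A(p,F). \]
Lemma~\ref{ranges} gives $\rho(u)\in B(u,F)=g(\pi(u),F)$. Every $(q,b)\in R$
is an instance of $(\pi(u),\rho(u))$, so $b\in g(q,F)$.
\end{proof}

\begin{theorem}\label{parallelogram}
An abelian theory which is unitary with constants has the parallelogram
property.
\end{theorem}

\begin{proof}
Let $R(x,y)$ be definable and nonempty. Let $(\pi(w),\pi'(w))$ be generic for
the relation $(\exists y)(R(x,y)\wedge R(x',y))$. By Lemmas~\ref{constants}
and~\ref{uniform} there are term maps $A,B$ such that, for all $q$,
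\[ A(q,F)=R_{\pi(q)}\cap R_{\pi'(q)},\qquad B(q,F)=R_{\pi(q)}. \]
Since $R$ is nonempty, $\pi(p)=\pi'(p)$ for some $p$, and there the two ranges
agree. By Lemma~\ref{ranges} they agree everywhere. Hence
$R_a\cap R_b\neq\emptyset$ implies $R_a\subseteq R_b$, and by symmetry
$R_a=R_b$.
\end{proof}

\section{The lattice of \E-formulas}\label{sc:eqn}

We first give an obstruction to completeness and then a sufficient condition.
The obstruction needs no hypothesis on unification.

\begin{lemma}\label{gap}
Suppose that $\Eqn(C)$ is a complete lattice. Let $R(y;x,x')$ be an \E-formula
such that $R_b=\{(e,e')\mid R(b;e,e')\}$ is reflexive for every tuple $b$ in
$F(C)$. If $R_b$ is transitive for a particular $b$, then $R_a\subseteq R_b$
for all $a$.
\end{lemma}

\begin{proof}
Take disjoint tuples of variables $x,x',y_1,u_1,y_2,u_2,\ldots$. For $n\geq1$
let $H_n$ be an \E-formula expressing
\[ (x,x')\in R_{y_1}\circ\cdots\circ R_{y_n}\circ R_{u_n}. \]
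Let $M$ be the meet of all $H_n$. Choose $N$ so that no variable of $y_N$
occurs in $M$, and put
\[ G\equiv H_1\wedge\cdots\wedge H_{N-1}\wedge R(y_N;x,x'). \]
By reflexivity, $G\preceq H_n$ for all $n$. Hence $G\preceq M$.

Let $(e,e')\in R_a$. Assign $(e,e')$ to $(x,x')$, assign $a$ to
$y_N,u_1,\ldots,u_{N-1}$, and assign $b$ to all other $y_n$ and $u_n$. This
valuation solves $G$, and so it solves $M$. It still solves $M$, and hence
$H_N$, after the value of $y_N$ is changed to $b$. Thus
$(e,e')\in R_b\circ\cdots\circ R_b\subseteq R_b$.
\end{proof}

\begin{corollary}\label{abelian}
If $\Eqn(C)$ is a complete lattice for some $C$, then $T$ is abelian.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{gap} to $t(x,y)=t(x',y)$. Here every $R_b$ is an equivalence
relation, so all of them coincide.
\end{proof}

For the empty theory, a generalization of a consistent formula has no new free
variables in its solved form \cite[Lemma 4.4]{K}. The parallelogram property
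gives the same conclusion without solved forms, and for constants as well.

\begin{lemma}\label{support}
Let $T$ have the parallelogram property. Let $E_0(x,w)$ be an \E-formula over
$L$, and $c$ a tuple of new constants such that $E_0(x,c)$ is consistent. Then
every generalization of $E_0(x,c)$ over $L(C)$ is equivalent to $E'(x,c)$ for
some \E-formula $E'(x,w)$ over $L$.
\end{lemma}

\begin{proof}
Write the generalization as $E(x,c;y,d)$, where $E(x,w;y,v)$ is over $L$, and
$y,d$ list the remaining free variables and new constants. By substitution,
$E_0(x,c)$ has a solution $a$ containing no entry of $y$ or $d$. Then
$E(a,c;y,d)$ is true. By (\ref{transfer}) and substitution, the fibre of $E$
over $(a,c)^\circ$ consists of all tuples of its length. By the parallelogram
property the same is true of every nonempty fibre. So $E$ is equivalent to
$E'\equiv(\exists y)(\exists v)E$ in $F$, and by (\ref{transfer}) in $F(C)$.
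\end{proof}

\begin{theorem}\label{complete}
If $T$ is unitary, has the parallelogram property and has least
generalizations, then $\Eqn(C)$ is a complete lattice for every $C$.
\end{theorem}

\begin{proof}
Since $\mathit{False}$ is the least element, it suffices to find the join of a
nonempty family of consistent formulas. Fix a member and write it as
$E_0(x,c)$, with $E_0(x,w)$ over $L$. Let $S$ consist of the tuples
$(h(x),c)^\circ$, where $h$ solves some member of the family. Let $J(x,w)$
define the least principal relation containing $S$. By (\ref{transfer}),
$J(x,c)$ is an upper bound of the family.

By Lemma~\ref{support}, any upper bound is equivalent to some $E'(x,c)$. The
relation defined by $E'(x,w)$ contains $S$, and it is principal because $T$ is
unitary. Hence $J\preceq E'$, and (\ref{transfer}) gives
$J(x,c)\preceq E'(x,c)$.
\end{proof}

\section{Finite substitutions and \E-formulas}\label{sc:sub}

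We now characterize the theories which satisfy the isomorphism theorem. We
treat arbitrary theories first, then locally finite ones, and finally theories
of finite algebras.

\subsection{Lattice of substitutions}

\begin{proposition}\label{necessary}
If the isomorphism theorem holds for $T$ over $L(C)$, then $T$ is unitary over
$L(C)$, is abelian and has least generalizations.
\end{proposition}

\begin{proof}
The first two claims follow from Lemma~\ref{embedding} and
Corollary~\ref{abelian}. Let $\emptyset\ne S\subseteq F^n$, and let $\theta$ be
the join in $\Sub(C)$ of the substitutions $\{x\leftarrow a\}$ with $a\in S$.
After a regular extension, $\theta$ assigns to $x$ a tuple $g(d,u)$, where $d$
lists its new constants. By substitution, the range of the term map $g(v,u)$ on
$F$ contains $S$. Suppose $S\subseteq f(F)$. Then $\{x\leftarrow f\}$ is an
upper bound, so $g(d,u)$ is an instance of $f$ in $F(C)$. By (\ref{transfer}),
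$g(v,u)\in f(F)$. Thus the range of $g(v,u)$ is the least principal relation
containing $S$.
\end{proof}

\begin{theorem}\label{main}
For every equational theory $T$ the following are equivalent:
\begin{enumerate}
\item The isomorphism theorem holds for $T$ over $L(C)$ for every $C$,
including $C=\emptyset$.
\item The isomorphism theorem holds for $T$ over $L_c$.
\item $T$ is unitary with constants, is abelian and has least generalizations.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 1 implies 2. Proposition~\ref{necessary} and Lemma~\ref{constants} show
that 2 implies 3. Assume 3. By Theorems~\ref{parallelogram}
and~\ref{complete}, each $\Eqn(C)$ is a complete lattice. By
Lemma~\ref{embedding}, $\Psi$ is an isomorphism.
\end{proof}

A theory is \emph{collapse-free} if no nonvariable term is $T$-equal to a
variable. It is \emph{finite} if every term is $T$-equal to only finitely many
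terms. See \cite{BHS} for these classes.

\begin{corollary}\label{finite}
Let $C$ be arbitrary. For a collapse-free theory $T$, the isomorphism theorem
holds over $L(C)$ iff $T$ is unitary and has least generalizations. For a
finite theory, it holds iff $T$ is unitary.
\end{corollary}

\begin{proof}
Necessity follows from Proposition~\ref{necessary}. Indeed, a most general
unifier over $L(C)$ of a system over $L$ becomes one over $L$ when its new
constants are replaced with fresh variables.

Let $T$ be collapse-free and unitary. If $R(w,y)$ is definable and
$R_w\neq\emptyset$, the first block of a generic tuple for $R$ has $w$ as an
instance. So this block consists of distinct variables, and after renaming the
tuple is $(w,g(w,v))$. By Lemma~\ref{constants}, $T$ is unitary with constants.
A generic tuple for $t(x,y)=t(x',y)$ has the instance $(x,x,y)$. Hence it
consists of variables, and each variable in its last block occurs only once in
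the tuple. The relation is therefore independent of $y$, so $T$ is abelian.
Theorem~\ref{main} gives the first claim.

A finite theory is collapse-free, since an identity $x=t$ with $t$ a
nonvariable term could be iterated. Each tuple has finitely many
representatives, and each of these has finitely many syntactic generalizations
up to renaming. Thus only finitely many principal relations contain a given
nonempty set. If $T$ is unitary, their intersection is principal.
\end{proof}

The empty theory is finite, and it is unitary by Robinson's theorem
\cite{Rob}. So we recover \cite[Theorems 5.3 and 5.13]{K} for every language.
The following examples give further cases and show that none of the three
conditions in Theorem~\ref{main} follows from the other two. The translation
into linear algebra in the first and third is that of Baader \cite{Baa} and
Nutt \cite{Nutt}.

\begin{example}
The theory of modules over a nonzero commutative ring $K$ is abelian. A tuple
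of $n$ terms is a matrix, and the instance order is inclusion of column spaces
in $K^n$. If kernels of matrices are finitely generated, the theory is unitary
with constants: add to one solution a generic combination of generators of the
kernel.

For Noetherian $K$ all submodules of $K^n$ are finitely generated, so the
isomorphism theorem holds. This covers all non-trivial varieties of abelian
groups. It fails for every noncommutative variety of groups, because the term
condition for $xyx^{-1}$ forces commutativity.

Now let $K$ be the Boolean ring of finite and cofinite subsets of $\mathbb N$.
The entries of a matrix generate a finite subring, which splits the matrix into
finitely many matrices with entries $0$ and $1$. So kernels are finitely
generated. But no least finitely generated ideal contains all singletons
$\{2i\}$. Hence least generalizations do not exist.
\end{example}

\begin{example}
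No theory with a semilattice operation $\cdot$ is abelian. Indeed, the term
condition turns $a\cdot(ab)=b\cdot(ab)$ into $a=ba$, and likewise into $ab=b$.
So the isomorphism theorem fails for all non-trivial varieties of lattices,
Heyting algebras and Boolean algebras. Yet Boolean algebras are unitary with
constants \cite{MN}. They also have least generalizations, since the instance
order on $n$-tuples is inclusion of their ranges in $\{0,1\}^n$.
\end{example}

\begin{example}\label{ex:monoid}
Let $P$ be the free commutative monoid of denumerable rank. Take all monoid
homomorphisms $P^n\to P$ as operations, and let $T$ be the theory of the
resulting algebra. Its language is uncountable. Tuples of terms are
homomorphisms $P^r\to P^n$. Since $P^r$ is a free commutative monoid, the
instance order is inclusion of images. Every submonoid of $P^n$ is countable,
and so is an image of $P$. Taking equalizers and generated submonoids, we see
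that $T$ is unitary and has least generalizations. It is abelian, because
$t(x,y)=t(x,0)+t(0,y)$ and addition is cancellative.

Let $R(y;x,x')$ be $(\exists v)(x+v=x'+y)$. All $R_b$ are reflexive and $R_0$
is transitive. For a variable $z$ we have $(z,0)\in R_z\setminus R_0$. By
Lemma~\ref{gap}, the isomorphism theorem fails already over $L$. Thus
``unitary with constants'' cannot be weakened to ``unitary'' in
Theorem~\ref{main}.
\end{example}

\subsection{Locally finite theories}

For locally finite theories that weakening is possible, and least
generalizations exist automatically. A counting argument takes the place of
Section~\ref{sc:solve}. In the lemmas of this subsection $T$ is locally finite
and abelian.

We sort argument places by their binary behaviour, an idea from the study of
finite abelian algebras \cite{BM,KW}. Let $s(u_1,\ldots,u_r)$ be a tuple of
$n\ge1$ terms. The \emph{type} of place $j$ is the value of $s$ with $z_2$ in
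place $j$ and $z_1$ elsewhere. There are at most $|F_2|^n$ types. If two places
have the same type, then $s$ is invariant under exchanging them. To see this,
use the term condition to replace the other arguments in the equality of the
two types with fresh variables.

\begin{lemma}\label{control}
For all $n,k\ge1$ there is a number $N$ with the following property. Every
$n$-tuple $s(u_1,\ldots,u_r)$ of terms has a set $J$ of at most $N$ places such
that, for all $e,e'\in F_k^r$, some $e''\in F_k^r$ agrees with $e$ outside $J$
and satisfies $s(e'')=s(e')$.
\end{lemma}

\begin{proof}
Put $m=|F_2|^n$. From the class of places of each type put $m|F_k|$ places into
$J$, or all of them if there are fewer. Then $|J|\le N=m^2|F_k|$.

Consider a class $K\not\subseteq J$. For $j=0,\ldots,m$ evaluate $s$ with $z_2$
in the first $j$ places of $K$ and $z_1$ elsewhere. Two of these values
coincide, say for $j$ and $j+\delta$, where $1\le\delta\le m$. By the term
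condition, substitution and symmetry, any $\delta$ places of $K$ carrying a
common value may be given any other common value without changing $s$.
Consequently two assignments to $K$ are interchangeable if each element of
$F_k$ has the same multiplicity modulo $\delta$ in both. Indeed, we can
repeatedly move $\delta$ places from an element in excess to one in deficit,
and then permute the places.

On classes contained in $J$ let $e''$ agree with $e'$. On any other class $K$,
first copy $e$ on $K\setminus J$. Then put each element of $F_k$ in fewer than
$\delta$ places of $K\cap J$, so that its multiplicity on $K$ becomes congruent
to that in $e'$. There is room, as $|K\cap J|\ge\delta|F_k|$. The number of
unused places is a multiple of $\delta$; fill them with a single element. Then
$s(e'')=s(e')$.
\end{proof}

\begin{lemma}\label{size}
Let $T$ be unitary, $R(x,y)$ definable and $k\ge1$. For a tuple $a$ in $F_k$,
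let $S_a$ be the set of members of $R_a$ with entries in $F_k$. Then all
nonempty sets $S_a$ have the same size. Moreover, $T$ has the parallelogram
property.
\end{lemma}

\begin{proof}
We may assume that $x$ is nonempty. Let $S_a$ and $S_b$ be nonempty. For
$l\ge1$ let $(s(u),t(u))$ be generic for
\[ R(x,y_1)\wedge\cdots\wedge R(x,y_l), \]
with $s$ corresponding to $x$. Since $F_k$ is a retract of $F$, the set $S_a^l$
consists of the values $t(e)$ with $e$ in $F_k$ and $s(e)=a$. The same holds
for $b$. Take $N$ and $J$ from Lemma~\ref{control}; $N$ does not depend on $l$.

For each member of $S_a^l$ choose such an $e$, and then $e''$ with $s(e'')=b$
which agrees with $e$ outside $J$. Record the triple
$(e|_J,\,e''|_J,\,t(e''))$. By the term condition, applied to the places in
$J$, this triple determines $t(e)$. Hence
\[ |S_a|^l\le|F_k|^{2N}\,|S_b|^l. \]
Letting $l$ grow, we get $|S_a|\le|S_b|$. By symmetry the sizes are equal.

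Now suppose $R_a\cap R_b\ne\emptyset$. Apply the first claim to the fibres of
$R(x,y)\wedge R(x',y)$ over $(a,a)$ and $(a,b)$. For all large $k$, the sets
$R_a$ and $R_a\cap R_b$ have equally many members in $F_k$. So
$R_a\subseteq R_b$, and by symmetry $R_a=R_b$.
\end{proof}

The next lemma is the counterpart of the fact that equivalent substitutions
with the same domain are variants \cite[Corollary 5.10]{K}. Its proof uses
Lov\'asz's method of counting homomorphisms \cite{Lov}.

\begin{lemma}\label{variant}
Let $T$ be unitary. If $a,b\in F_k^n$ are instances of each other, some
automorphism of $F_k$ takes $a$ to $b$.
\end{lemma}

\begin{proof}
For a congruence $\vartheta$ of $F_k$ and $d\in F_k^n$, let $N(\vartheta,d)$
count the endomorphisms $h$ of $F_k$ with $\vartheta\subseteq\ker h$ and
$h(a)=d$. Identify $h$ with $y=(h(z_1),\ldots,h(z_k))$. These endomorphisms are
the members in $F_k$ of the fibre over $d$ of the definable relation
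\[ x=a(y)\ \wedge\bigwedge_{(p,q)\in\vartheta}p(y)=q(y). \]
There are endomorphisms of $F_k$ taking $a$ to $b$ and $b$ to $a$. So
$N(\vartheta,a)$ and $N(\vartheta,b)$ are both zero or both nonzero, and by
Lemma~\ref{size} they are equal. By downward induction on $\vartheta$, the
corresponding numbers of endomorphisms with kernel exactly $\vartheta$ are
equal too. The identity is injective and takes $a$ to $a$. Hence some injective
endomorphism takes $a$ to $b$. It is an automorphism, since $F_k$ is finite.
\end{proof}

Call an automorphism $\varepsilon$ of $F_3$ \emph{eliminating} if
\[ \varepsilon(t)=t(z_1,z_3,z_3)\quad\mbox{whenever}\quad
   t(z_1,z_2,z_3)=t(z_2,z_1,z_3). \]
Taking $t=z_3$ shows that $\varepsilon$ fixes $z_3$. For modules one may send
$z_1$ to $z_1-z_2+z_3$ and fix the other variables. Thus $\varepsilon$ plays
the role of a step of Gaussian elimination.

\begin{lemma}\label{exists}
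If $T$ is unitary, then $F_3$ has an eliminating automorphism.
\end{lemma}

\begin{proof}
Let $s(z_1,z_2,z_3)$ list all elements of $F_3$ which are symmetric in
$z_1,z_2$. Consider the relation
\[ R(x;y_1,y_2,y_3)\equiv(\exists v)\ s(v,x,y_3)=s(y_1,y_2,y_3). \]
The triple $(z_2,z_3,z_3)$ lies in $R_{z_2}$, with $v=z_3$, and in $R_{z_3}$,
with $v=z_2$. By Lemma~\ref{size} these fibres are equal. Since $(z_1,z_2,z_3)$
lies in the first, $s(z_1,z_2,z_3)=s(v,z_3,z_3)$ for some $v\in F$. Thus
$s(z_1,z_2,z_3)$ and $s(z_1,z_3,z_3)$ are instances of each other, and
Lemma~\ref{variant} applies.
\end{proof}

\begin{lemma}\label{reduce}
Suppose that $F_3$ has an eliminating automorphism. Let $n\ge1$ and
$r\ge m=|F_2|^n$. Then each $s\in F_r^n$ is taken into $F_m^n$ by an
automorphism of $F_r$.
\end{lemma}

\begin{proof}
Let $r>m$. Then $r\ge3$, and two places of $s$, say the first two, have the
same type. So $s(z_1,z_2,z_3,\ldots,z_3)$ is symmetric in $z_1,z_2$. For an
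eliminating $\varepsilon$ we get
\[ s(\varepsilon z_1,\varepsilon z_2,z_3,\ldots,z_3)
   =s(z_1,z_3,z_3,\ldots,z_3). \]
By the term condition,
\[ s(\varepsilon z_1,\varepsilon z_2,z_3,z_4,\ldots,z_r)
   =s(z_1,z_3,z_3,z_4,\ldots,z_r). \]
Extend $\varepsilon$ to an automorphism of $F_r$ fixing $z_4,\ldots,z_r$. It
takes $s$ to a tuple without $z_2$. Permute the variables to land in
$F_{r-1}^n$ and use induction, extending automorphisms in the same way.
\end{proof}

\begin{theorem}\label{lf}
For a locally finite theory $T$ the following are equivalent:
\begin{enumerate}
\item The isomorphism theorem holds for $T$ over every $L(C)$.
\item The isomorphism theorem holds for $T$ over $L$.
\item $T$ is unitary and abelian.
\item $T$ is abelian, $F_3$ has an eliminating automorphism, and every solvable
equation over $L$ in at most $|F_2|^2$ variables has a most general unifier.
\end{enumerate}
If they hold, every consistent \E-formula over $L(C)$ has only finitely many
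generalizations up to equivalence.
\end{theorem}

\begin{proof}
Clearly 1 implies 2. Proposition~\ref{necessary} shows that 2 implies 3, and
Lemma~\ref{exists} that 3 implies 4.

Assume 4, and consider an equation in $r\ge m=|F_2|^2$ variables. Apply
Lemma~\ref{reduce} to the pair formed by its two sides. The images of
$z_1,\ldots,z_r$ under the automorphism form a term map which permutes $F^r$.
The solution set is the image under this map of $S\times F^{r-m}$, where $S$ is
the solution set of an equation in $m$ variables. So it is empty or principal.
For a solvable system, substitute a generic solution of the first equation into
the others and use induction on the number of equations. This proves 3.

Assume 3. By Lemmas~\ref{exists} and~\ref{reduce}, there are finitely many
principal relations in each $F^n$. Their nonempty intersections are principal,
so $T$ has least generalizations. Next let $R(w,y)$ be definable with
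$R_w\ne\emptyset$, and let $(\pi,\rho)$ be generic for $R$. Choose $k$ so that
$w,\pi,\rho$ lie in $F_k$. The tuples $\pi$ and $w$ are instances of each
other. By Lemma~\ref{variant}, an automorphism of $F_k$ takes $(\pi,\rho)$ to a
tuple $(w,g(w,v))$, which is again generic for $R$. Hence $R_w=g(w,F)$, and $T$
is unitary with constants by Lemma~\ref{constants}. Theorem~\ref{main} now
gives 1.

The last claim follows from Lemma~\ref{support}, since there are finitely many
definable relations of each arity.
\end{proof}

\subsection{Theories of finite algebras}

For the theory of a finite algebra in a finite language, condition 4 of
Theorem~\ref{lf} can be checked effectively.

\begin{theorem}\label{decide}
There is an algorithm which, given a finite algebra $A$ in a finite language
with $|A|\ge2$, decides whether the isomorphism theorem holds for the
equational theory of $A$.
\end{theorem}

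\begin{proof}
The theory is locally finite, and each $F_k$ can be computed as the algebra of
$k$-ary term operations of $A$. We test condition 4 of Theorem~\ref{lf}.

Put $k=|A|$. Two distinct elements of $F$ are separated by a homomorphism into
$A$, which lifts through a surjection $F_k\to A$. So $F$ embeds in a power of
$F_k$, and $F$ satisfies the term condition iff $F_k$ does. An algebra
satisfies the term condition iff the diagonal is a class of a congruence of its
square (see \cite{HM}). For $F_k$ this is a finite test. The existence of an
eliminating automorphism is a finite test as well.

Suppose both tests succeed. Put $m=|F_2|^2$ and $m'=|F_2|^m$. There are
finitely many equations between elements of $F_m$. By Lemma~\ref{reduce}, every
$m$-tuple in $F$ has the same instances as some $m$-tuple in $F_{m'}$. Hence
such an equation is solvable iff it has a solution in $F_{m'}$. It has a most
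general unifier iff one of its solutions in $F_{m'}$ has all its other
solutions in $F_{m'}$ as instances. Since $F_{m'}$ is a retract of $F$, this
can be checked by running through the endomorphisms of $F_{m'}$.
\end{proof}

\end{document}
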